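# A partial converse of the Lyusternik theorem with applications to polynomial multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lyusternik theorem and the Fritz–John rule need only continuity near a point and differentiability at it. They therefore apply after any homeomorphic change of variables that leaves the data differentiable. We study which Fritz–John points survive all such changes, for polynomial multiobjective programs without a set constraint. Among the feasible points where the equality constraints have independent gradients, we characterize the survivors by a condition in the image space, and we construct one homeomorphism that removes all the others. The new objectives and equality constraints are differentiable everywhere, and each new inequality constraint is differentiable on its zero set. In particular, every real polynomial is topologically equivalent to an everywhere differentiable function whose only critical points are its local extrema. When finitely many nondegenerate saddle points of a smooth scalar program are removed, the new objective can also be taken locally Lipschitz.

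*Keywords:* Multiobjective optimization; Lyusternik theorem; Fritz–John conditions; Topological equivalence; Semialgebraic sets

## 1. Introduction

This paper concerns the multiobjective program

$$\text{(P)}\qquad \operatorname{Min} f(x)\quad\text{subject to } g(x)\le 0,\ h(x)=0,$$

in which $f:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^r$ are continuous and vectors are compared componentwise.

Jiménez and Novo [1] proved a Lyusternik theorem, with a convex set constraint, when $h$ is continuous near the point considered and Fréchet differentiable at it. They deduced Fritz–John conditions, first with the Clarke subdifferential and then with smaller subdifferentials that reduce to the gradient at points of differentiability. Multiplier rules under such weak assumptions go back to Halkin [2]; see also Di [3] and Ye [4,5]. An example of Bressan [6] limits their extension to nonconvex set constraints.

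We examine another limit: to which points, besides minimizers, can these rules be extended? For $C^1$ data, saddle points are stationary for topological reasons, and this is the basis of Morse theory in nonlinear programming [7]. If stationarity follows from a property that is invariant under homeomorphisms, it must persist after every homeomorphic change of variables that leaves the data differentiable. So we have to find the stationary points that no such change removes.

By the chain rule, a smooth parametrization removes none; see [8] for a study of that setting. An everywhere differentiable map of $\mathbb R^n$ into itself with invertible differential is a local homeomorphism [9]. However, the level curves of a differentiable function of two variables can branch although its gradient never vanishes. Elekes [10] described these curves, and his paper is the closest earlier work that we know. Changes of variables that create differentiability were studied by Bruckner and Goffman [11] in one variable, and by Ohmoto and Shiota [12] for semialgebraic maps. Those constructions flatten a map near its bad set. We use that idea as one step, but our task is to raise the rank of the differential, along singular sets of any dimension.

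Section 2 contains notation and auxiliary results. In Section 3 we prove the main theorem, which enlarges the image of the differential of a polynomial map at all points simultaneously. It gives a converse of the Lyusternik theorem for polynomial maps $\mathbb R^n\to\mathbb R^r$ whose critical points have dimension less than $n-r$ in each fibre. In Section 4 we determine the unavoidable Fritz–John points of a polynomial program, among the points where $\nabla h$ has full rank. In Section 5 we obtain a locally Lipschitz objective for nondegenerate saddle points of smooth scalar programs. Section 6 gives some consequences and discusses the hypotheses.

## 2. Notations and preliminaries

Differentiable means Fréchet differentiable, and smooth means $C^\infty$. The unit sphere of $\mathbb R^l$ is $S^{l-1}$. For $q\le l$ we regard $S^{q-1}$ as a subset of $S^{l-1}$, using the first $q$ coordinates. We fix a smooth nondecreasing function $\beta:\mathbb R\to[0,1]$ with $\beta=0$ on $(-\infty,1/4]$ and $\beta=1$ on $[1/2,\infty)$.

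A *change of variables* is a homeomorphism $\Phi$ of $\mathbb R^n$ onto itself. The program with data $f\circ\Phi$, $g\circ\Phi$, $h\circ\Phi$ is denoted by $(\mathrm P_\Phi)$. The map $\Phi$ carries its feasible points and weak local Pareto minimizers onto those of (P).

For $x\in\mathbb R^n$ put
$$J_0(x)=\{j: g_j(x)=0\},\qquad F_x=(f,g_{J_0(x)},h).$$
A feasible $x$ is a *Fritz–John point* if $F_x$ is differentiable at $x$ and some $(\lambda,\mu,\nu)\ne0$ with $(\lambda,\mu)\ge0$ is orthogonal to $\operatorname{Im}\nabla F_x(x)$. It is a *Kuhn–Tucker point* if we can take $\lambda\neq0$. By [1, Section 6], every weak local Pareto minimizer at which $F_x$ is differentiable is a Fritz–John point. Continuity suffices for the inactive constraints, since they can be dropped locally.

For a continuous map $F:\mathbb R^n\to\mathbb R^N$ we define
$$V(F,x)=\{w:\ \exists x_i\to x,\ \exists t_i>0 \text{ with } t_i(F(x_i)-F(x))\to w\},$$
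$$L(F,x)=V(F,x)\cap(-V(F,x)).$$
The first is a localized tangent cone to the image, of the kind used in image space analysis [13]. If $F$ is smooth, a point is *regular* when $\nabla F$ has rank $N$ there, and *critical* otherwise. We denote by $R(F)$ the set of points $x$ that are limits of regular points belonging to the fibre $F^{-1}(F(x))$.

**Lemma 2.1.** *Let $\Phi$ be a change of variables. If $F\circ\Phi$ is differentiable at $u=\Phi^{-1}(x)$, then $\operatorname{Im}\nabla(F\circ\Phi)(u)\subset L(F,x)$.*

**Proof.** Given $v\in\mathbb R^n$, take $x_i=\Phi(u\pm v/i)$ and $t_i=i$. □

We use the Tarski–Seidenberg theorem, curve selection, the basic properties of dimension, and the following facts on semialgebraic sets [14,15].

(S1) Finitely many semialgebraic sets and maps admit a compatible cylindrical cell decomposition. Each cell is a smooth submanifold diffeomorphic to a Euclidean space, and the maps are smooth on the cells of their domains.

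(S2) A semialgebraic family of nonempty sets has a semialgebraic selection.

(S3) Let $W\subset\mathbb R^d\times\mathbb R^l$ be semialgebraic, with fibres $W_s$. Then $(\operatorname{cl}W)_s=\operatorname{cl}(W_s)$ for all $s$ outside a semialgebraic set of dimension less than $d$.

To *refine* a $d$-dimensional semialgebraic set is to delete a closed semialgebraic set of dimension less than $d$ and split the rest into finitely many relatively open semialgebraic pieces. The pieces are then treated separately. The next statement is a form of the classical wing lemma.

**Lemma 2.2.** *Let $D\subset\mathbb R^d$ be open, and let $D$, $W\subset D\times(\mathbb R^l\setminus\{0\})$ and $\varphi:W\to[0,2]$ be semialgebraic. Suppose that each $(s,0)$, $s\in D$, is the limit of a sequence in $W$ along which $\varphi\to0$. After refining $D$, there are a positive continuous function $t_0$ and a smooth semialgebraic map $\gamma$ on the band $\{0<t<t_0(s)\}$ such that*
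$$(s,\gamma(s,t))\in W,\qquad |\gamma(s,t)|=t,$$
*and $\varphi(s,\gamma(s,t))\to0$ as $t\to0$, locally uniformly in $s$.*

**Proof.** Apply (S3) to the graph of $\varphi$. After refining, the sequences can be taken with $s$ fixed. By curve selection,
$$\varphi_0(s,t)=\inf\{\varphi(s,z):z\in W_s,\ |z|=t\}$$
is finite for small $t$ and tends to $0$ with $t$. By (S2) we choose $\gamma(s,t)\in W_s$ of norm $t$ with $\varphi(s,\gamma)<\varphi_0+t$. By (S1), $\gamma$ is smooth on a band after a further refinement.

Finally, apply (S3) to the graph of the bounded function $\varphi(s,\gamma(s,t))$. After refining, its only limit value at each $(s,0)$ is $0$. This gives the locally uniform convergence. □

**Lemma 2.3.** *Let $v_0,v_1,\dots,v_q:\mathbb R^d\times(0,1)\to\mathbb R^l$ be smooth, with $q\ge1$. Suppose that either all of them are everywhere linearly independent, or $v_0\equiv0$ and the others are. After possibly changing the sign of $v_1$, there is a smooth family $\Omega(s,t,\cdot)$, $t>0$, of diffeomorphisms of $S^{l-1}$, equal to the identity for $t\ge1/2$, such that*
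$$\Omega(s,t,\theta)=\frac{v_0+\sum_i\theta_iv_i}{|v_0+\sum_i\theta_iv_i|}\qquad(t\le 1/4,\ \theta\in S^{q-1}).$$

**Proof.** Vector bundles over $\mathbb R^d\times(0,1)$ are trivial. Hence there is a smooth invertible matrix $A_0(s,t)$ with $A_0e_i=v_i$ for $1\le i\le q$ and, in the first case, $A_0e_l=2v_0$. We choose the sign of $v_1$ so that $\det A_0>0$.

The domain is contractible and the group of matrices with positive determinant is connected. So there is a smooth homotopy $A_\lambda$ in this group from $A_0$ to $A_1=I$. Put $A=A_{\beta(t)}(s,t)$, extended by $I$ for $t\ge1$. Let $c=(1-\beta(t))e_l/2$ in the first case and $c=0$ in the second. Since $|c|<1$, the formula
$$\Omega(s,t,\omega)=A(\omega+c)/|A(\omega+c)|$$
defines the required family. □

## 3. A partial converse of the Lyusternik theorem

The main result of this section is Theorem 3.2. Its proof uses a local construction, Lemma 3.1, and a decomposition of the singular set, Lemma 3.3.

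The mechanism is already visible for the function $x_1x_2$. Take a diffeomorphism $\vartheta$ of the circle with $\vartheta(0)=\pi/4$ and $\vartheta(\pi)=3\pi/4$. In polar coordinates, the substitution $(\varrho,\theta)\mapsto(\sqrt{2\varrho},\vartheta(\theta))$ turns $x_1x_2$ into the Lipschitz function $u=\varrho\sin2\vartheta(\theta)$, which satisfies $u(y_1,0)=y_1$. A second substitution gives
$$u(y_1,|y|y_2)=y_1+O(|y|^2).$$
Both substitutions are diffeomorphisms away from the origin, so the resulting function has no critical point.

In the next lemma, $B$ is the open unit ball of $\mathbb R^a\times\mathbb R^l$, with points $\xi=(\eta,z)$. The values $d=0$ and $a=0$ are allowed. A homeomorphism of $\mathbb R^d\times B$ is *admissible* if it preserves the coordinates $s\in\mathbb R^d$ and $\eta$, is the identity where $\xi=0$ or $|\xi|\ge1/2$, and is a smooth diffeomorphism of $\{\xi\ne0\}$.

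**Lemma 3.1.** *Let $F:\mathbb R^d\times B\to\mathbb R^N$ be smooth and let $1\le q\le l$. Suppose the following:*

(a) *$\Omega(s,t,\cdot)$, $t>0$, is a smooth family of diffeomorphisms of $S^{l-1}$, equal to the identity for $t\ge1/2$.*

(b) *$\tau$ is smooth on $\mathbb R^d\times(0,1)\times S^{l-1}$, with $0<\tau\le t/2$ and $\partial_t\tau>0$.*

(c) *$U(s):\mathbb R^q\to\mathbb R^N$ is linear, depends continuously on $s$, and*
$$F(s,0,t\Omega(s,t,\theta))-F(s,0,0)=\tau(s,t,\theta)\bigl(U(s)\theta+o(1)\bigr)$$
*as $t\to0$, uniformly in $\theta\in S^{q-1}$ and locally uniformly in $s$.*

*Then there is an admissible $\Theta$ such that $F\circ\Theta$ is differentiable at every $(s,0,0)$, and the image of its differential there is*
$$\operatorname{Im}\partial_sF(s,0,0)+\operatorname{Im}\partial_\eta F(s,0,0)+\operatorname{Im}U(s).\tag{1}$$

**Proof.** Write $z=t\omega$ with $t=|z|$. For $\xi\neq0$ put
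$$b=\beta(t/|\eta|^2),\qquad c=\beta(|\xi|),$$
with $b=1$ when $\eta=0$. Both functions are smooth on $\{\xi\ne0\}$, independent of $\omega$, and nondecreasing in $t$. Define
$$\Theta_1(s,\eta,t\omega)=\bigl(s,\eta,t\,\Omega(s,t+1-b+c,\omega)\bigr),$$
$$\Theta_2(s,\eta,t\omega)=(s,\eta,\varrho\,\omega),\qquad \varrho=(1-c)(b\tau+|\eta|^2t)+ct,\tag{2}$$
and let both maps fix the points with $z=0$.

The map $\Theta_1$ acts by a diffeomorphism on each sphere on which $s,\eta,t$ are constant. It is the identity where $c=1$, and also near every point with $z=0$, $\eta\ne0$, because $b=0$ there. Hence it is admissible.

For $|\xi|\le1/2$ we have $b\tau+|\eta|^2t\le t$. Consequently $0<\varrho\le t$ for $t>0$, and
$$\partial_t\varrho\ge(1-c)(b\,\partial_t\tau+|\eta|^2)+c>0.$$
Also $\varrho=t$ for $|\xi|\ge1/2$. Near a point with $z=0$, $\eta\ne0$, the map $\Theta_2$ multiplies $z$ by the positive smooth function $(1-c)|\eta|^2+c$. Thus $\Theta_2$ is a proper continuous bijection and a diffeomorphism off $\{\xi=0\}$. So it is admissible too.

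Let $\tilde F=F\circ\Theta_1\circ\Theta_2^{-1}$, and split $z=(y,y^*)\in\mathbb R^q\times\mathbb R^{l-q}$. We claim that, locally uniformly in $s$,
$$\tilde F(s,\eta,y,0)=F(s,0,0)+\partial_\eta F(s,0,0)\eta+U(s)y+o(|\eta|+|y|).\tag{3}$$
Let $(\eta,y)\ne0$. Write $\Theta_2^{-1}(s,\eta,y,0)=(s,\eta,t\theta)$, where $y=|y|\theta$ and $\theta\in S^{q-1}$, and let $(s,\eta,\hat z)$ be the image of this point under $\Theta_1$. As $(\eta,y)\to0$, we have $|\hat z|=t\to0$ locally uniformly in $s$. Hence eventually $c=0$, and
$$F(s,\eta,\hat z)-F(s,0,\hat z)=\partial_\eta F(s,0,0)\eta+o(|\eta|).$$
If $t\ge|\eta|^2$, then $b=1$, $\hat z=t\Omega(s,t,\theta)$ and $\tau=|y|-|\eta|^2t$. By (c),
$$F(s,0,\hat z)-F(s,0,0)=U(s)y+o(|y|)+O(|\eta|^2).$$
If $t<|\eta|^2$, the same estimate holds because $|y|\le|\hat z|<|\eta|^2$. This proves (3).

It remains to suppress the dependence on $y^*$. Put
$$\Theta_3(s,\eta,y,y^*)=(s,\eta,y,\kappa(|\xi|)y^*)$$
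for $\xi\ne0$, where $\kappa:(0,1)\to(0,1]$ is smooth, nondecreasing and equal to $1$ on $[1/2,1)$. The map is increasing along each ray in $y^*$, and its Jacobian in $y^*$ is positive definite. Extended by the identity at $\xi=0$, it is admissible. We choose $\kappa$ so small that
$$|\tilde F(\Theta_3(s,\xi))-\tilde F(s,\eta,y,0)|\le|\xi|^2\quad\text{if } 0<|\xi|\le1/4,\ |s|\le1/|\xi|.\tag{4}$$
This is possible: by uniform continuity of $\tilde F$ on compact sets, it suffices that $\kappa$ lie below a certain positive constant on each interval $[2^{-i-1},2^{-i}]$, $i\ge2$.

Take $\Theta=\Theta_1\circ\Theta_2^{-1}\circ\Theta_3$. By (3) and (4),
$$F(\Theta(s,\xi))=F(s,0,0)+\partial_\eta F(s,0,0)\eta+U(s)y+o(|\xi|),\tag{5}$$
locally uniformly in $s$. The first term is smooth and the coefficients of $\eta$ and $y$ are continuous in $s$, so the conclusion follows. □

We allow the map to vary over a partition of $\mathbb R^n$, because the active constraints of (P) vary with the point.

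**Theorem 3.2.** *Let $\mathbb R^n$ be partitioned into finitely many semialgebraic sets $X_\alpha$. For each $\alpha$, suppose the following:*

(a) *$F_\alpha:\mathbb R^n\to\mathbb R^{N_\alpha}$ is a polynomial map.*

(b) *$w_\alpha:X_\alpha\to\mathbb R^{N_\alpha}$ is semialgebraic, not necessarily continuous, and $w_\alpha(x)\in L(F_\alpha,x)$ for all $x\in X_\alpha$.*

*For $x\in X_\alpha$ define*
$$Y(x)=\begin{cases}\mathbb R^{N_\alpha},&x\in R(F_\alpha),\\ \operatorname{Im}\nabla F_\alpha(x)+\mathbb R\,w_\alpha(x),&\text{otherwise.}\end{cases}$$
*Then there is a change of variables $\Phi$ such that, for every $\alpha$ and every $x\in X_\alpha$,*
$$F_\alpha\circ\Phi\text{ is differentiable at }\Phi^{-1}(x),\qquad \operatorname{Im}\nabla(F_\alpha\circ\Phi)(\Phi^{-1}(x))=Y(x).\tag{6}$$
*Moreover, $\Phi$ can be taken uniformly as close to the identity as desired, with $\Phi^{-1}$ a smooth local diffeomorphism outside a closed nowhere dense semialgebraic set.*

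**Lemma 3.3.** *In the setting of Theorem 3.2, let $\Sigma$ be a closed semialgebraic set of dimension $d<n$. It can be refined so that each piece $Z$ lies in one $X_\alpha$ and has one of the following properties:*

(i) *$Y(x)=\operatorname{Im}\nabla F_\alpha(x)$ for all $x\in Z$.*

(ii) *There is a smooth diffeomorphism $\psi$ from a neighborhood of $\mathbb R^d\times\{0\}$ in $\mathbb R^d\times\mathbb R^{a+l}$ onto an open subset of $\mathbb R^n$, with $\psi(\mathbb R^d\times\{0\})=Z$. For every positive smooth function $\varepsilon$ below some fixed positive continuous function, the map*
$$(s,\xi)\mapsto F_\alpha(\psi(s,\varepsilon(s)\xi))$$
*satisfies the hypotheses of Lemma 3.1, with the subspace (1) equal to $Y(\psi(s,0))$.*

**Proof.** *Step 1: coordinates.* After refining, each piece $Z$ is a smooth $d$-dimensional manifold contained in one $X_\alpha$. We drop the index $\alpha$. We may assume that $F|_Z$ has constant rank $k$ and that $\nabla F$ has constant rank $k+a$ along $Z$. We may also assume that either (i) or one of the following holds throughout $Z$:

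(I) $x\in R(F)$ and $k+a<N$;

(II) $x\notin R(F)$ and $w(x)\notin\operatorname{Im}\nabla F(x)$.

Only (I) and (II) need attention. Choose $k$ components $F'$ of $F$ with independent differentials on $Z$. Choose $d-k$ coordinates $x'$ such that $P=(F',x')$ is a local diffeomorphism on $Z$. Choose $a$ more components $F''$ such that $\nabla(F',F'')$ has rank $k+a$.

The gradients of $F',x',F''$ are independent. Indeed, restricting a linear relation among them to the tangent space of $Z$ shows that the coefficients of $x'$ vanish, and then so do the others. Complete them with $l=n-d-a$ coordinates $x''$, so that $\Xi=(P,F'',x'')$ is nonsingular.

After refining, these choices work throughout $Z$. By (S1), applied to $\{(P(x),x):x\in Z\}$, we may also assume that $P|_Z$ has a smooth inverse $\zeta:D\to Z$, with $D\subset\mathbb R^d$ open.

Let $r_0(s)\in(0,1]$ be the largest radius, up to $1$, of an open ball about $\zeta(s)$ on which $\Xi$ is injective and nonsingular. This function is semialgebraic, so we may assume it continuous. On the open set where $P(x)\in D$ and $|x-\zeta(P(x))|<r_0(P(x))$, the functions
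$$s=P(x),\qquad\eta=F''(x)-F''(\zeta(s)),\qquad z=x''-x''(\zeta(s))$$
form a smooth semialgebraic chart in which $Z=\{\eta=0,\ z=0\}$. Its inverse will be $\psi$. We write $F$ in these coordinates and put $s=(s',s'')$, where $s'=F'$.

Since $F|_Z$ has rank $k$ and $\nabla F$ has rank $k+a$ on $Z$,
$$\partial_{s''}F(s,0,0)=0,\qquad\partial_zF(s,0,0)=0.\tag{7}$$
Let $E\subset\mathbb R^N$ be the subspace where the components corresponding to $F'$ and $F''$ vanish. It is a complement of $\operatorname{Im}\nabla F$ at each point of $Z$, and
$$G(s,z):=F(s,0,z)-F(s,0,0)\in E.$$

*Step 2: curves in case* (I). Let $W$ be the set of $(s,z)$ such that $G(s,z)=0$ and $(s,0,z)$ is regular. On $W$ we have $z\ne0$.

Given $s$, take regular points $(s_i,\eta_i,z_i)\to(s,0,0)$ in the fibre of $(s,0,0)$. Then $s_i'=s'$, so (7) gives $F(s_i,0,0)=F(s,0,0)$ for large $i$. It follows that $\eta_i=0$ and $(s_i,z_i)\in W$. Lemma 2.2, with $\varphi=0$, provides $\gamma(s,t)\in W_s$. We claim that
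$$\partial_zG(s,\gamma)\ \text{ maps }\gamma^\perp\text{ onto }E.\tag{8}$$
By regularity, each $e\in E$ is the image under $\nabla F(s,0,\gamma)$ of some $(\dot s,\dot\eta,\dot z)$. The components $F',F''$ and (7) give $\dot s'=0$ and $\dot\eta=0$. Differentiating $F(s,0,\gamma(s,t))=F(s,0,0)$ in the direction $\dot s$, we obtain
$$e=\partial_zG(s,\gamma)(\dot z-\partial_s\gamma\,\dot s).$$
So $\partial_zG(s,\gamma)$ is onto $E$. Its kernel contains $\partial_t\gamma$, and $\langle\partial_t\gamma,\gamma\rangle=t\ne0$. This proves (8).

*Step 3: curves in case* (II). Let $u(s)\ne0$ be the projection of $w(\zeta(s))$ on $E$ along $\operatorname{Im}\nabla F(\zeta(s))$. We may assume that $\hat u=u/|u|$ is continuous. Take $x_i=(s_i,\eta_i,z_i)\to x=(s,0,0)$ and $t_i>0$ with $t_i(F(x_i)-F(x))\to w(x)$. Write
$$F(x_i)-F(x)=G(s_i,z_i)+\bigl[F(x_i)-F(s_i,0,z_i)\bigr]+\bigl[F(s_i,0,0)-F(x)\bigr].$$
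The components $F'$ show that $t_i(s_i'-s')$ converges. By (7), the last bracket multiplied by $t_i$ converges to a vector of $\operatorname{Im}\nabla F(x)$. The components $F''$ now show that $t_i\eta_i$ converges. As $F$ is smooth, the first bracket multiplied by $t_i$ also converges to a vector of $\operatorname{Im}\nabla F(x)$. Therefore $t_iG(s_i,z_i)\to u(s)$. The same argument applies to $-w(x)$.

Apply Lemma 2.2 to $W=\{G\ne0\}$ and to each of the functions $\varphi_\pm=\bigl|G/|G|\mp\hat u\bigr|$. We obtain $\gamma_\pm(s,t)$ of norm $t$ such that
$$G(s,\gamma_\pm)=\tau_\pm(s,t)\bigl(\pm\hat u(s)+o(1)\bigr),\qquad\tau_\pm=|G(s,\gamma_\pm)|>0,\tag{9}$$
locally uniformly in $s$.

By (S1), we may assume that $\partial_t\tau_\pm$ has constant sign on the band. This sign is positive because $\tau_\pm\to0$ as $t\to0$. For small $t$, the vectors $\gamma_+$ and $\gamma_-$ are distinct and have equal norm. So we may also assume that they are either independent on the whole band or opposite on the whole band.

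*Step 4: the hypotheses of Lemma 3.1.* After a last refinement, $D$ is a cell, which we identify with $\mathbb R^d$. Let $\varepsilon(s)$ be smaller than the heights of the bands, and so small that the closed balls $|\xi|\le\varepsilon(s)$ lie in the chart. Rescale $\xi$ by $\varepsilon(s)$, and replace each curve $\gamma$ by $\gamma(s,\varepsilon(s)t)/\varepsilon(s)$. The curves are now defined for $0<t<1$ and keep the properties proved in Steps 2 and 3.

In case (I), let $q=\dim E$ and fix an isomorphism $U:\mathbb R^q\to E$. By (8), there are injective linear maps $T(s,t):\mathbb R^q\to\gamma^\perp$, smooth in $(s,t)$, with $\partial_zG(s,\gamma)T=U$. As $\delta\to0$,
$$G\Bigl(s,\ t\,\frac{\gamma+\delta T\theta}{|\gamma+\delta T\theta|}\Bigr)=\delta U\theta+O(\delta^2),$$
uniformly for $\theta\in S^{q-1}$ and $(s,t)$ in compact sets. Working on dyadic intervals, choose a smooth $\delta(t)$ with $\delta'>0$ and $0<\delta\le t/2$, so small that the error is at most $t\delta(t)$ whenever $t\le1/4$ and $|s|\le1/t$. Take $\tau=\delta$, and obtain $\Omega$ from Lemma 2.3 with $v_0=\gamma$ and $v_i=\delta Te_i$.

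In case (II), let $q=1$. Choose a positive smooth $K(s)$ with $\tau_\pm\le K(s)t$, and put
$$\tau(s,t,\omega)=\frac{(1+\omega_1)\tau_++(1-\omega_1)\tau_-}{4K(s)},\qquad U(s)y=2K(s)\,y\,\hat u(s).$$
Obtain $\Omega$ from Lemma 2.3 with $v_0=(\gamma_++\gamma_-)/2$ and $v_1=(\gamma_+-\gamma_-)/2$. Then $t\Omega(s,t,\pm e_1)=\gamma_\pm$ for small $t$, and (9) gives hypothesis (c).

If Lemma 2.3 requires a change of sign, we change the sign of the first column of $U$ and $T$ in case (I). In case (II) we interchange $\gamma_+$ and $\gamma_-$ and replace $\hat u$ by $-\hat u$.

By (7), the subspace (1) is $\operatorname{Im}\nabla F+E=\mathbb R^N$ in case (I), and $\operatorname{Im}\nabla F+\mathbb Rw$ in case (II). □

**Proof of Theorem 3.2.** We prove the following statement by induction on $\dim\Sigma$.

*For every closed semialgebraic $\Sigma$ of dimension less than $n$ and every $\sigma>0$, there is a change of variables $\Phi$ with $|\Phi-\mathrm{id}|\le\sigma$ such that (6) holds on $\Sigma$ and $\Phi^{-1}$ is a smooth local diffeomorphism off $\Sigma$.*

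For $\Sigma=\emptyset$ take the identity. Otherwise apply Lemma 3.3, and let $\Sigma'\subset\Sigma$ be the deleted set. Let $\Phi'$ be given by the induction hypothesis for $\Sigma'$ and $\sigma/2$.

The pieces $Z$ are disjoint and closed in $\mathbb R^n\setminus\Sigma'$, so they have disjoint open neighborhoods there. For each piece of type (ii), choose $\varepsilon$ so small that the closed normal balls $\{\psi(s,\xi):|\xi|\le\varepsilon(s)\}$ lie in its neighborhood. We also require that any two points $x,\tilde x$ of the same ball satisfy
$$|x-\tilde x|\le\tfrac12\min\{\sigma,\operatorname{dist}(x,\Sigma')\},\tag{10}$$
$$|F_\alpha(x)-F_\alpha(\tilde x)|\le\operatorname{dist}\bigl(\Phi'^{-1}(x),\Phi'^{-1}(\Sigma')\bigr)^2\quad\text{for all }\alpha.\tag{11}$$
Distances to the empty set are infinite and impose no condition. The other bounds are positive and continuous off $\Sigma'$, so a suitable smooth $\varepsilon$ exists.

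Apply Lemma 3.1 in each of the resulting tubes, and extend the maps by the identity to a bijection $\Theta$ of $\mathbb R^n$. The union of the closed balls of half radius is closed in $\mathbb R^n\setminus\Sigma'$. Indeed, if points of these balls converge outside $\Sigma'$, then by (10) their centres are bounded and stay away from $\Sigma'$. A subsequence of the centres therefore converges in some $Z$.

Thus $\Theta$ is a homeomorphism of $\mathbb R^n\setminus\Sigma'$ and a smooth diffeomorphism of $\mathbb R^n\setminus\Sigma$. It fixes $\Sigma$ pointwise and preserves each normal ball. By (10), $\Theta$ and $\Theta^{-1}$ are also continuous at the points of $\Sigma'$.

Put $\Phi=\Theta\circ\Phi'$. Then $|\Phi-\mathrm{id}|\le\sigma$, the map $\Phi^{-1}$ is a smooth local diffeomorphism off $\Sigma$, and $\Phi^{-1}=\Phi'^{-1}$ on $\Sigma$. If $x\in\Sigma\setminus\Sigma'$, then $\Phi'$ is a local diffeomorphism at $\Phi^{-1}(x)$, and (6) follows from Lemmas 3.1 and 3.3. If $x\in\Sigma'$, then (11) gives
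$$|F_\alpha(\Phi(u))-F_\alpha(\Phi'(u))|\le|u-\Phi^{-1}(x)|^2,$$
so (6) is inherited from $\Phi'$. The induction is complete.

Finally, let $\Sigma$ be the proper algebraic subset where some $\nabla F_\alpha$ has less than its maximal rank. Outside $\Sigma$, the constant rank theorem gives $V(F_\alpha,x)=\operatorname{Im}\nabla F_\alpha(x)$, and every point of $R(F_\alpha)$ is regular. So $Y(x)=\operatorname{Im}\nabla F_\alpha(x)$ there, and (6) holds off $\Sigma$ by the chain rule. □

**Corollary 3.4.** *Let $h:\mathbb R^n\to\mathbb R^r$ be a polynomial map.*

(i) *There is a change of variables $\Phi$ such that $h\circ\Phi$ is differentiable everywhere and has rank $r$ on $\Phi^{-1}(R(h))$.*

(ii) *If $r=1$, then $\Phi$ can be chosen so that the critical points of $h\circ\Phi$ are exactly its local extrema.*

(iii) *Suppose that $n>r$ and that the critical points in each fibre of $h$ form a set of dimension less than $n-r$. Then $R(h)$ consists of the points at which the fibre has local dimension $n-r$. If $x\notin R(h)$, there is no change of variables $\Psi$ for which $h\circ\Psi$ is differentiable with rank $r$ at $\Psi^{-1}(x)$.*

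**Proof.** For (i), apply Theorem 3.2 with one set and $w=0$. For (ii), note that $L(h,x)=\mathbb R$ when $x$ is not a local extremum. Take $w=1$ at these points and $w=0$ at the others.

In (iii), the description of $R(h)$ holds because the regular part of a fibre is a manifold of dimension $n-r$. Let $x\notin R(h)$. Choose an open ball $O$ about $x$ such that $\Gamma=O\cap h^{-1}(h(x))$ has dimension less than $n-r$.

Suppose that the differential of $h\circ\Psi$ at $u=\Psi^{-1}(x)$ has a right inverse $T$. On a small closed ball $\Delta\subset\mathbb R^r$ with centre $0$ and radius $\delta$, the map $\phi_0(y)=\Psi(u+Ty)$ takes values in $O$ and satisfies
$$|h(\phi_0(y))-h(x)-y|\le\delta/2.$$
For every continuous $\phi$ sufficiently close to $\phi_0$, the map $y\mapsto y-h(\phi(y))+h(x)$ sends $\Delta$ into itself. By Brouwer's theorem, $\phi(\Delta)$ meets $\Gamma$.

Now take a polynomial approximation $\phi_1$ of $\phi_0$. The semialgebraic set of differences $\Gamma-\phi_1(\Delta)$ has dimension less than $n$, so there are arbitrarily small vectors $v$ outside it. The image of $\phi_1+v$ misses $\Gamma$, a contradiction. □

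**Remark 3.5.**

(1) Let $n>r$. By [1, Theorem 3.2], a point where a continuous map has a surjective differential is not isolated in its fibre. For a polynomial map with finitely many critical points in each fibre, Corollary 3.4 gives the converse up to a change of variables: all points that are not isolated in their fibres can be given a surjective differential at once.

(2) The singular set may be large. The determinant has no local extremum on the space of real square matrices of a given size. It is therefore topologically equivalent to an everywhere differentiable function with no critical point.

## 4. Unavoidable Fritz–John points of polynomial programs

We call a feasible point $x$ *essential* if $L(F_x,x)$ contains no vector of the form
$$w=(w_f,w_g,0),\qquad w_f<0,\quad w_g<0.\tag{12}$$
This property is invariant under changes of variables.

**Theorem 4.1.** *Consider the program* (P).

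(i) *Let the data be continuous and let $x$ be essential. If $\Phi$ is any change of variables such that $F_x\circ\Phi$ is differentiable at $\Phi^{-1}(x)$, then $\Phi^{-1}(x)$ is a Fritz–John point of $(\mathrm P_\Phi)$.*

(ii) *If the data are polynomial, there is one change of variables $\Phi$ with the following properties:*

 (a) *$f\circ\Phi$ and $h\circ\Phi$ are differentiable everywhere, and each $g_j\circ\Phi$ is differentiable at all its zeros.*

 (b) *$\operatorname{Im}\nabla(F_x\circ\Phi)(\Phi^{-1}(x))\supset\operatorname{Im}\nabla F_x(x)$ for all $x$. In particular, no new Fritz–John point appears.*

 (c) *If $x$ is feasible and $\nabla h(x)$ has rank $r$, then $\Phi^{-1}(x)$ is a Fritz–John point of $(\mathrm P_\Phi)$ if and only if $x$ is essential.*

 (d) *If $x\in R(F_x)$, then $\Phi^{-1}(x)$ is not a Fritz–John point, whatever the rank of $\nabla h(x)$.*

**Proof.** (i) By Lemma 2.1, the image of the differential is a subspace disjoint from the convex cone (12). By separation, some $(\lambda,\mu,\nu)\ne0$ vanishes on the subspace and is nonpositive on the cone. The latter property means that $(\lambda,\mu)\ge0$.

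(ii) Partition $\mathbb R^n$ according to the value of $J_0(x)$, and assign to each part the corresponding map $F_x$. On each part, the relation $w\in L(F_x,x)$ is semialgebraic in $(x,w)$. By (S2), we can choose $w(x)\in L(F_x,x)$ semialgebraically so that it satisfies (12) at the nonessential feasible points and is zero elsewhere. Theorem 3.2 gives (a), (b) and (d).

One implication of (c) is part (i). For the other, let $x$ be feasible and not essential. Suppose that $(\lambda,\mu,\nu)$ is orthogonal to $Y(x)$ and $(\lambda,\mu)\ge0$. Since $w(x)\in Y(x)$, we have $(\lambda,\mu)=0$. Then (b) gives $\nu^{\mathsf T}\nabla h(x)=0$, and so $\nu=0$. □

By (c) and [1, Section 6], the weak local Pareto minimizers of a polynomial program at which $\nabla h$ has full rank are essential. Among such full-rank points, the Fritz–John rule thus extends from the minimizers to the essential points, and to no larger class that is invariant under changes of variables.

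When the rank of $\nabla F_x(x)$ drops by only one, the condition has a simple meaning.

**Theorem 4.2.** *Let the data be smooth, and let $x$ be a Fritz–John point at which $\nabla h(x)$ has rank $r$. Suppose that, after reordering, $F_x=(\varphi,F^-)$, where $\varphi$ is scalar and $\nabla F^-(x)$ is surjective. Then $x$ is essential if and only if it is a local minimizer or a local maximizer of $\varphi$ on $M=\{F^-=F^-(x)\}$.*

**Proof.** Take local coordinates $(\eta,z)$ centred at $x$, with $\eta=F^--F^-(x)$, and put $\ell=\partial_\eta\varphi(0,0)$. Since $x$ is a Fritz–John point, $\partial_z\varphi(0,0)=0$. Hence $\operatorname{Im}\nabla F_x(x)$ consists of the vectors $(\ell e,e)$. From
$$\varphi(\eta,z)-\varphi(0,0)=\varphi(0,z)-\varphi(0,0)+\ell\eta+o(|\eta|)$$
we obtain
$$V(F_x,x)=\operatorname{Im}\nabla F_x(x)+\bigl(V(\varphi(0,\cdot),0)\times\{0\}\bigr).$$
For the inclusion $\supset$, one can always take $t_i\to\infty$ in the definition of $V(\varphi(0,\cdot),0)$, and then use $\eta_i=e/t_i$.

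If $x$ is not a local extremum on $M$, then $V(F_x,x)$ is the whole space and $x$ is not essential. Otherwise $L(F_x,x)=\operatorname{Im}\nabla F_x(x)$. This subspace is orthogonal to a Fritz–John multiplier, which has $(\lambda,\mu)\ne0$ because $\nabla h(x)$ has full rank. So it contains no vector (12). □

**Corollary 4.3.** *Let* (P) *be polynomial with $p=1$, and suppose that the gradients of $g_{J_0(x)}$ and $h$ are independent at every feasible $x$. For the map $\Phi$ of Theorem 4.1(ii), the program $(\mathrm P_\Phi)$ satisfies the same constraint qualification. Its Kuhn–Tucker points correspond exactly to those Kuhn–Tucker points $x$ of* (P) *that are local extrema of $f$ on the active manifold $\{g_{J_0(x)}=0,\ h=0\}$.*

**Proof.** Independence is preserved by Theorem 4.1(ii)(b), so Fritz–John points and Kuhn–Tucker points coincide in both programs. Apply Theorem 4.1(ii) and Theorem 4.2 with $\varphi=f$. □

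## 5. Kuhn–Tucker points with a locally Lipschitz objective

For locally Lipschitz objectives, [1] gives two rules. Its Theorem 4.3 uses the Clarke subdifferential $\partial_{Cl}$. Its Theorem 6.1 uses the deconvolution of the upper Hadamard derivative, whose subdifferential is the gradient at a point of differentiability. We show that, for an equivalent Lipschitz program, the second rule can reject any finite set of nondegenerate saddle points while the first still accepts them.

**Theorem 5.1.** *Let* (P) *have smooth data and $p=1$. Let $X$ be a finite set of Kuhn–Tucker points, and suppose the following at each of them:*

(a) *The gradients of the active inequality constraints and of $h$ are independent.*

(b) *The Hessian of the restriction of $f$ to the active manifold is nonsingular and indefinite.*

*Then there is a change of variables $\Phi$ that fixes $X$, is the identity outside a prescribed neighborhood of $X$, and preserves $h$ and the sign of every $g_j$, such that*

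(i) *$f\circ\Phi$ is locally Lipschitz, differentiable everywhere and smooth off $X$;*

(ii) *the Kuhn–Tucker points of $\operatorname{Min}\{f\circ\Phi:g\le0,\ h=0\}$ are exactly the points $\Phi^{-1}(x)$, where $x\notin X$ is a Kuhn–Tucker point of* (P);

(iii) *$\nabla f(x)\in\partial_{Cl}(f\circ\Phi)(x)$ for every $x\in X$.*

**Proof.** We work in disjoint small neighborhoods of the points $x\in X$, on which the constraints inactive at $x$ are negative. By the Morse lemma with parameters and a rescaling, there are coordinates $(\eta,z)\in B\subset\mathbb R^a\times\mathbb R^l$ centred at $x$ in which $\eta$ is a positive constant multiple of $(g_{J_0(x)},h)$ and
$$f=\varphi(\eta)+\chi(z),\qquad\chi(z)=c_0\sum_{i=1}^l\pm z_i^2,\quad c_0>0.$$
Both signs occur, so $l\ge2$. Choose orthogonal unit vectors $\omega_\pm$ with $\chi(\omega_\pm)=\pm c_0$.

Apply Lemma 2.3 with $d=0$, $v_0=(\omega_++\omega_-)/2$ and $v_1=(\omega_+-\omega_-)/2$, taking $A_0$ constant. Then $\Omega$ is independent of $t$ for $t\le1/4$ and for $t\ge1/2$, so its first derivatives are bounded. Lemma 3.1 applies to $f$ with $q=1$, $\tau=t^2/2$ and $U=\pm2c_0$. We define $\Phi$ by the resulting maps $\Theta$, extended by the identity.

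(i) Only the Lipschitz property at the origin needs proof. Near the origin, $\tilde f=f\circ\Theta_1\circ\Theta_2^{-1}$ is given by
$$\tilde f(\eta,\varrho\omega)=\varphi(\eta)+t^2\chi\bigl(\Omega(t+1-b,\omega)\bigr),\qquad\varrho=\tfrac12bt^2+|\eta|^2t.$$
Since $b=1$ unless $|\eta|^2>2t$, we have $\varrho\ge t^2/2$ and $\partial_t\varrho\ge t$. The derivatives of $b$ vanish unless $|\eta|^2/4\le t\le|\eta|^2/2$. Hence $|\partial_tb|+|\partial_\eta b|\le C/t$ and $|\partial_\eta\varrho|\le Ct$, where $C$ denotes various constants.

Regard $t$, $b$ and $\omega$ as functions of the point $(\eta,\varrho\omega)$. Implicit differentiation gives
$$|\nabla t|\le C/t,\qquad|\nabla b|\le C/t^2,\qquad|\nabla\omega|\le C/\varrho\le C/t^2.$$
So $\nabla\tilde f$ is bounded near the origin, outside the subspace $\{z=0\}$. This subspace has codimension at least two and $\tilde f$ is continuous, so $\tilde f$ is Lipschitz near the origin. In (4) we may therefore take $\kappa(t)$ to be a constant multiple of $t$ for small $t$. Then $\Theta_3$ is locally Lipschitz, and so is $f\circ\Theta=\tilde f\circ\Theta_3$.

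(ii) By (5), the derivative of $f\circ\Theta$ at the origin with respect to $z_1$ is $\pm2c_0$. The active constraints do not depend on $z$, so $x$ is no longer a Kuhn–Tucker point. Elsewhere $\Theta$ is a local diffeomorphism preserving $\eta$, and it transports the Kuhn–Tucker conditions in both directions.

(iii) Suppose that $a\ge1$. The map $\Theta$ fixes the points $(\eta,0)$ with $\eta\neq0$ and is smooth near them. The gradient of $f\circ\Theta$ at such a point is $(\nabla\varphi(\eta),0)$, which tends to $\nabla f(0)$ as $\eta\to0$. This proves (iii) in this case.

If $a=0$, then $\nabla f(x)=0$. Suppose that $0\notin\partial_{Cl}(f\circ\Phi)(x)$. By Clarke's implicit function theorem [16, Section 7.1], the level set through $x$ is a topological manifold near $x$. But it is locally homeomorphic to $\{\chi=0\}$, the cone over a product of two spheres. That product does not have the homology of a sphere, so the cone is not a manifold at its vertex, a contradiction. □

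## 6. Final remarks

The construction of Section 5 is local, so it applies to Morse functions on manifolds. Every closed connected smooth manifold of positive dimension has a Morse function with one local minimum and one local maximum [17]. It therefore carries a Lipschitz, everywhere differentiable function with exactly two critical points, whereas a $C^1$ function on the two-dimensional torus has at least three. Similarly, $(x_1^2-1)^2+x_2^2$ is equivalent to a coercive, locally Lipschitz, differentiable function with two strict minimizers and no other critical point. Thus [1, Theorem 6.1] does not extend to mountain pass points.

Polynomial data cannot be replaced by arbitrary smooth data in Theorems 3.2 and 4.1(ii). The origin is not a local extremum of $f(x)=e^{-1/|x|^2}\sin(1/|x|)$, with $f(0)=0$. A nonzero gradient after a change of variables would give a path from the origin on which $f>0$ except at its initial point. No such path exists, because $f$ vanishes on arbitrarily small spheres about the origin.

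The rank condition in Theorem 4.1(ii)(c) cannot be omitted. For $f=x_1$ and $h=x_2^2$, no feasible point is essential. Yet every feasible point minimizes $h$, and so it is a Fritz–John point in all coordinates that make the data differentiable. Nor can the inactive constraints always be kept differentiable. For $f=x^3$ and $g=x-1$, the origin is not essential, but differentiability of $g\circ\Phi$ at $\Phi^{-1}(0)$ forces $(f\circ\Phi)'$ to vanish there.

We have not proved that the new data in Theorems 3.2 and 4.1 can always be taken locally Lipschitz. We also leave open the complete classification at points where $\nabla h$ is rank deficient, and the case of a convex set constraint that $\Phi$ is required to preserve.
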